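# Testing Juntas with Random Labels

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A *channel* assigns a distribution over $M$ labels to every input, and a query returns one fresh label. A channel is a $k$-junta if this distribution depends on at most $k$ of the $n$ input variables. We determine the query complexity of testing this property, in all of $k$, $M$ and $\epsilon$, up to polylogarithmic factors.

Let $C(M,\epsilon)=M^{2/3}/\epsilon^{4/3}+\sqrt M/\epsilon^2$. Under product distributions the complexity is $\tilde\Theta(k\,C(M,\epsilon))$, regardless of $n$ and of the alphabets of the variables. Under an arbitrary unknown distribution it is $\tilde\Theta(k\,C(M,\epsilon)+k^2/\epsilon^2)$, where the hidden factors now include powers of $\log n$. Thus the cost stays nearly linear in $k$ when the labels are random, and also when the variables are correlated, but it becomes quadratic when both hold.

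A single algorithm gives both upper bounds. It replaces binary search by experiments that expose many relevant variables at once. The lower bounds hold for adaptive testers and are proved by extending the acceptance probability to complex parameters.

**Keywords:** Property testing, juntas, distribution testing, feature selection

## 1. INTRODUCTION

An experiment seldom has the same outcome twice. A cell culture, a patient or a generative model, given the same inputs again, produces another draw from some distribution. To say that only $k$ features of such a system matter is to say that they determine this *distribution*.

Junta testing is often motivated as a check to run before selecting features. Its nearly optimal algorithms, however, rely on deterministic labels. They find two inputs with different labels and use binary search to locate a variable responsible for the difference. With random labels, no single variable need be responsible: a difference of size $\epsilon$ may consist of $k$ steps of size $\epsilon/k$. Resolving such steps one at a time, for $k$ variables, takes about $k^3/\epsilon^2$ queries even when there are two labels. Moreover, the label set may be so large that we cannot afford to learn the distribution at even one input.

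In this article, we determine the true cost of random labels. (Formal definitions are in Section 2.)

### 1.1 Previous work

For deterministic functions, Fischer *et al.* [13] gave the first $k$-junta testers. Blais [4] achieved $O(k/\epsilon+k\log k)$ queries for all finite domains and ranges and all product distributions. Chockler and Gutfreund [10] proved a lower bound of $\Omega(k)$, which Sağlam [21] raised to $\Omega(k\log k)$.

In the *distribution-free* model, distance is measured under an unknown distribution that the tester can sample. For boolean functions in this model, Liu *et al.* [17] used $\tilde O(k^2/\epsilon)$ queries and Bshouty [6] used $\tilde O(k/\epsilon)$. So with deterministic labels, correlations among the variables cost almost nothing.

The case $k=0$ of our problem asks whether all distributions in a collection are equal. It was studied by Levi, Ron, and Rubinfeld [16] and by Diakonikolas and Kane [11]. For two distributions it is *closeness testing*, whose sample complexity Chan *et al.* [8] showed to be of order
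$$C(M,\epsilon)\stackrel{\rm def}{=}\frac{M^{2/3}}{\epsilon^{4/3}}+\frac{\sqrt M}{\epsilon^2}.$$

The closest earlier algorithm is that of Chen, Jayaram, Levi, and Waingarten [9], which builds on [7]. It finds the relevant variables of a junta *distribution* on the boolean cube with $\tilde O(k/\epsilon^2)\log n$ subcube-conditional samples. By rejection sampling, that setting is closely related to ours with two labels and uniform inputs. From it we take the idea of examining all coordinates of a random subcube with one batch of samples.

Recent papers test juntas among real-valued functions [1] and quantum channels [2], in different query models. We know of no earlier tight bound for the model studied here.

### 1.2 Our results

Throughout, $M\ge2$, and $k_0$ and $\epsilon_0>0$ are absolute constants. With independent variables, a junta test costs as much as $k$ closeness tests.

**THEOREM 1.1.** *Under any product distribution on any finite product domain, $k$-junta channels with $M$ labels can be $\epsilon$-tested with*
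$$k\,C(M,\epsilon)\cdot\mathrm{polylog}(kM/\epsilon)$$
*queries. For $k\ge k_0$ and $\epsilon\le\epsilon_0$, every tester needs $\Omega(k\,C(M,\epsilon)/\log^3k)$ queries, even under the uniform distribution on $\{0,1\}^{2k}$.*

Correlations add one term, which does not depend on the number of labels.

**THEOREM 1.2.** *In the distribution-free model, on any finite product domain with $n$ coordinates, $k$-junta channels with $M$ labels can be $\epsilon$-tested with*
$$\big(k\,C(M,\epsilon)+k^2/\epsilon^2\big)\cdot\mathrm{polylog}(nM/\epsilon)$$
*queries. For $k\ge k_0$ and $2^{-\sqrt k}\le\epsilon\le\epsilon_0$, every tester needs $\Omega\big((k\,C(M,\epsilon)+k^2/\epsilon^2)/\log^{10}k\big)$ queries, even on $\{0,1\}^{2k}$.*

For constant $\epsilon$ and boolean variables, ignoring logarithmic factors, the picture is as follows.

| | product distribution | distribution-free |
|---|---|---|
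| deterministic boolean labels | $k$ [4, 10] | $k$ [6] |
| $M$ random labels | $kM^{2/3}$ | $kM^{2/3}+k^2$ |

The algorithm also selects features. With polylogarithmic dependence on $n$, it returns at most $k$ variables that determine the channel up to error $\epsilon$ whenever it accepts (Theorem 3.3).

We have not optimized the logarithmic factors. Some dependence on $n$ in Theorem 1.2 is unavoidable: over large alphabets, $\Omega(\log n)$ queries are needed even for $k=1$ and deterministic labels (Appendix A.3). We leave open whether the same bound holds without this dependence for boolean variables.

### 1.3 Our techniques

Suppose the variables found so far do not explain the channel. We follow a random chain of shrinking subcubes and expand a smoothed distance to second order along it. The second-order terms are proportional to the rate at which closeness tests discover relevant variables. Under a product distribution the first-order terms cancel, and the upper bound of Theorem 1.1 follows.

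In general, the first-order terms record many weak variables that move the label distribution in a common direction. Testing these variables separately is too expensive. Instead, we learn a function of the label that correlates with the common direction, and use it to screen all variables together.

For the lower bounds, we give each variable a random weight. The weight is sometimes zero for juntas and never zero for non-juntas, yet the two weight distributions share logarithmically many moments. We show that a tester with few queries has an acceptance probability that stays bounded when one weight ranges over a large complex disc. Such a tester cannot tell the two distributions apart.

## 2. PRELIMINARIES

Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_n$ be finite, with $n>k\ge 1$, and let $\mu$ be a distribution on $\mathcal X$. We write $x_Jx'_{\bar J}$ for the input that agrees with $x$ on $J$ and with $x'$ elsewhere.

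For $h,D\in\mathbb R^M$ and a positive distribution $P$ on $[M]$, let
$$\langle h,D\rangle=\sum_yh(y)D(y),\qquad \|h\|_P^2=\sum_yP(y)h(y)^2,\qquad \chi_P(D)=\sum_y\frac{D(y)^2}{P(y)}.$$
By the Cauchy–Schwarz inequality,
$$|\langle h,D\rangle|\le\|h\|_P\sqrt{\chi_P(D)}.\tag{1}$$

### 2.1 Channels and juntas

**DEFINITION 2.1 (JUNTA CHANNELS).** *A channel $f$ maps each $x\in\mathcal X$ to a distribution $f(x)$ on $[M]$. It is a $k$-junta if it depends on at most $k$ coordinates. For $J\subseteq[n]$, let*
$$\delta(J)=\min_g\ \mathbf E_{x\sim\mu}\big[\tfrac12\|f(x)-g(x)\|_1\big],$$
*where $g$ ranges over the channels that depend only on $J$. The channel $f$ is $\epsilon$-far from being a $k$-junta if $\delta(J)\ge\epsilon$ whenever $|J|\le k$.*

**DEFINITION 2.2 (TESTERS).** *A tester may draw samples from $\mu$, and may query any $x\in\mathcal X$ to receive an independent label from $f(x)$. Both operations count as queries. It must accept $k$-juntas, and reject channels that are $\epsilon$-far from being $k$-juntas, with probability at least $2/3$.*

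### 2.2 Closeness testing

**THEOREM 2.3 (CHAN ET AL. [8]).** *Let $P^0,P^1$ be unknown distributions.*

1. *If $\|P^0\|_2^2,\|P^1\|_2^2\le B$, then $O(\sqrt B/\gamma^2)$ samples from each suffice to distinguish $P^0=P^1$ from $\|P^0-P^1\|_2\ge\gamma$.*
2. *On $[M]$, for $\gamma$ below an absolute constant, distinguishing $P^0=P^1$ from $\frac12\|P^0-P^1\|_1\ge\gamma$ requires $\Omega(C(M,\gamma))$ samples.*

Appendix A.1 derives the following variant using the splitting method of [11].

**PROPOSITION 2.4.** *Let $P+D$ and $P-D$ be unknown distributions on $[M]$, with $P\ge1/(2M)$ pointwise. For $0<\gamma\le1$, one can distinguish $D=0$ from $\chi_P(D)\ge\gamma^2$ using $O(C(M,\gamma))$ samples from each.*

### 2.3 Random partitions

The main lemma of [4] extends to channels. The proof, in Appendix A.2, follows Blais, Weinstein, and Yoshida [5].

**PROPOSITION 2.5.** *Let $\mu$ be a product distribution, and let $f$ be $\epsilon$-far from being a $k$-junta. Assign the coordinates independently and uniformly to $100k^2$ parts. With probability at least $0.98$, every union $J$ of at most $k$ parts has $\delta(J)\ge\epsilon/16$.*

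## 3. MAIN RESULT

### 3.1 The algorithm

With probability $1/2$, the algorithm replaces each label it receives by a uniformly random label. Call the resulting channel $\tilde f$. It has the same relevant coordinates as $f$, and all of its probabilities are at least $1/(2M)$.

Fix a binary tree of depth $\lceil\log_2n\rceil$ with leaves $[n]$, and identify each node with the set of leaves below it. The algorithm maintains a set $J$ of selected coordinates and a partition $\mathcal C$ of $[n]\setminus J$ into nodes, which we call *cells*. It uses the parameters
$$K=k(\lceil\log_2n\rceil+1),\qquad H=\sum_{j=1}^{K+1}\frac1j,\qquad\alpha=\frac\epsilon6,\qquad\Lambda=\lceil c_0\log(nM/\epsilon)\rceil.$$
The number of rounds $r$ is a power of two, chosen in Section 3.3, with $r\le(nM/\epsilon)^{O(1)}\Lambda^6$. We take the constant $c_0$ so large that $\Lambda\ge1000$ and $r,n,M\le e^{\Lambda/10}$.

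> **JUNTASEARCH**$(f,k,\epsilon)$
>
> 1. Set $J\leftarrow\emptyset$ and $\mathcal C\leftarrow\{[n]\}$.
> 2. Repeat $r$ times:
>    1. Draw $x,x'\sim\mu$ independently, and draw a uniform sign $b$.
>    2. Choose $\ell\in\{1,\dots,|\mathcal C|\}$ with probability proportional to $1/\ell$. Choose a uniform set $R$ of $\ell$ cells.
>    3. Choose the budget $m\in\{1,2,4,\dots,r\}$, each value having probability $1/(2m)$. With the remaining probability, skip this round.
>    4. Run DETECT$(x,x',b,R,m)$, which reports some cells of $R$.
>    5. Move each reported singleton to $J$. Replace every other reported cell by its two children.
>    6. If $|J|>k$, or if more than $K$ cells have been reported in total, **reject**.
> 3. **Accept**, and output $J$.

**Figure 1: The algorithm for testing junta channels.**

The following notation describes one round. For $z\in\{\pm1\}^{\mathcal C}$, take the input that equals $x'$ on the cells $i$ with $z_i=-1$ and equals $x$ elsewhere. Let $F(z)$ be the value of $\tilde f$ on this input. Let $g$ be the restriction of $F$ to $\{\pm1\}^R$ obtained by setting all other signs to $b$. With expectations over uniform signs, define
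$$U=\mathbf E[F(z)],\qquad P=\mathbf E[g(z)],\qquad D_i=\mathbf E[z_i\,g(z)],\qquad\chi_i=\chi_P(D_i).$$
We have $|D_i|\le P$ pointwise, so $\chi_i\le1$. If $D_i\ne0$, then cell $i$ contains a relevant coordinate. Finally, define
$$\Phi(Q)=\sqrt{\alpha^2+\sum_y\frac{(Q(y)-U(y))^2}{Q(y)+U(y)}},\qquad h^*(y)=1-\frac{4U(y)^2}{(P(y)+U(y))^2},\qquad u=\frac{h^*}{2\Phi(P)}.$$
The vector $u$ is the gradient of $\Phi$ at $P$.

### 3.2 Main lemma

As long as $J$ does not explain the channel, a random round has something to find.

**LEMMA 3.1.** *In every round, $\|u\|_P\le3/2$. If $\delta(J)\ge\epsilon$ and $|\mathcal C|\le K+1$, then*
$$\mathbf E\Big[\sum_{i\in R}b\langle u,D_i\rangle\Big]+\mathbf E\Big[\sum_{i\in R}3\min\Big\{\frac{\chi_i}\alpha,\sqrt{\chi_i}\Big\}\Big]\ge\frac\alpha H.\tag{2}$$
*If $\mu$ is a product distribution, the first expectation is zero.*

Either term of (2) can be converted into reports.

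**LEMMA 3.2.** *There is a procedure DETECT that makes $m\Lambda^{O(1)}$ queries and has the following properties, for all $x,x',b,R$.*

1. *With probability at least $1-e^{-\Lambda}$, it reports no cell with $D_i=0$.*
2. *Each cell with $C(M,\sqrt{\chi_i})\le m$ is reported with probability at least $4/5$.*
3. *Suppose that $t$ cells satisfy $b\langle u,D_i\rangle\ge\tau>0$, and that*
$$m\ge\Lambda^6\left(\Big(\frac{M^2}{t\tau^4}\Big)^{1/3}+\frac{\sqrt M}{\alpha\tau}+\frac1{\tau^2}\right).\tag{3}$$
*Then the expected number of reports is at least $t/4$.*

We prove these lemmas in Sections 4 and 5, after deriving the upper bounds from them.

### 3.3 Proof of the upper bounds

**THEOREM 3.3.** *For a suitable $r$, the following both hold with probability at least $4/5$: JUNTASEARCH accepts if $f$ is a $k$-junta, and any set $J$ that it outputs has $|J|\le k$ and $\delta(J)<\epsilon$. It makes $k\,C(M,\epsilon)\Lambda^{O(1)}$ queries if $\mu$ is promised to be a product distribution, and $(k\,C(M,\epsilon)+k^2/\epsilon^2)\Lambda^{O(1)}$ queries in general.*

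PROOF. A round makes $\Lambda^{O(1)}$ queries in expectation. We abort after $r\Lambda^{O(1)}$ queries, which by Markov's inequality adds at most $1/20$ to the error probability.

A node is reported at most once. For a $k$-junta, at most $K$ nodes and at most $k$ leaves contain relevant coordinates. By Lemma 3.2(1), a $k$-junta is therefore rejected with probability at most $re^{-\Lambda}$.

Call a state *open* if the algorithm has not rejected and $\delta(J)\ge\epsilon$. Before rejection there are at most $K+1$ cells, so a run makes at most $2K+1$ reports. Also, a state that is not open never becomes open again. Suppose every open round makes at least $\Gamma$ reports in expectation. Then the final state is open with probability at most $(2K+1)/(r\Gamma)$. It suffices to arrange that $r\Gamma\ge20(2K+1)$.

*Case 1: the second expectation in (2) is at least $\alpha/(2H)$.* Let $m_i=C(M,\sqrt{\chi_i})$, which is infinite if $\chi_i=0$. For every $\lambda>0$ we have $C(M,\lambda\alpha)\le C(M,\alpha)/\min\{\lambda^2,\lambda\}$. Taking $\lambda=\sqrt{\chi_i}/\alpha$ gives
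$$\mathbf E\sum_{i\in R}\frac1{m_i}\ge\frac1{6H\,C(M,\alpha)}.$$
If $m_i\le r$, a budget of at least $m_i$ is chosen with probability at least $1/(4m_i)$. By Lemma 3.2(2), the expected number of reports is at least
$$\frac15\Big(\frac1{6H\,C(M,\alpha)}-\frac{K+1}r\Big).$$
So it suffices that $r$ be a large constant times $KH\,C(M,\alpha)$. Under a product distribution this case always applies.

*Case 2: the first expectation in (2) is at least $\alpha/(2H)$.* Sort the positive numbers among the $b\langle u,D_i\rangle$ as $\tau_1\ge\tau_2\ge\cdots$. Choose $t$ to maximize $t\tau_t$, and put $\tau=\tau_t$. (If there are none, put $t=\tau=0$.) Then $\sum_j\tau_j\le Ht\tau$. With $\beta=\alpha/(4H^2)$, we obtain $\mathbf E[t\tau]\ge2\beta$, and hence
$$\mathbf E\big[t\tau\cdot\mathbf 1[t\tau\ge\beta]\big]\ge\beta.$$

Let $B=\Lambda^6\big(C(M,\beta)+(K+1)/\beta^2\big)$. When $t\tau\ge\beta$, we have $1/t\le\tau/\beta$ and $1/\tau\le(K+1)/\beta$. The right side of (3) is then at most $\beta B/\tau$, which lies between $1$ and $(K+1)B$.

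If $r\ge(K+1)B$, a sufficient budget is chosen with probability at least $\tau/(4\beta B)$. By Lemma 3.2(3), the expected number of reports is at least $1/(16B)$. So it suffices that $r$ be a large constant times $KB$. This choice also covers Case 1. □

Theorem 3.3 contains the upper bound of Theorem 1.2. For Theorem 1.1, take the partition of Proposition 2.5 and regard each part as a single coordinate. The distribution is still a product distribution, and a $k$-junta is still a $k$-junta. Now apply Theorem 3.3 with $n=100k^2$ and accuracy $\epsilon/16$.

## 4. PROOF OF THE MAIN LEMMA

### 4.1 One step

Let $G=\Phi^2-\alpha^2$. Since $h^*=(P-U)(P+3U)/(P+U)^2$, we have $|h^*|\le3|P-U|/(P+U)$. Therefore $\|h^*\|_P^2\le9G(P)$, and $\|u\|_P\le3/2$.

**PROPOSITION 4.1.** *If $P+D\ge0$ pointwise and $\chi=\chi_P(D)$, then*
$$\Phi(P+D)-\Phi(P)\le\langle u,D\rangle+3\min\{\chi/\alpha,\sqrt\chi\}.$$

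PROOF. Write $(P-U)^2/(P+U)=P-3U+4U^2/(P+U)$. Then
$$G(P+D)-G(P)-\langle h^*,D\rangle=\sum_y\frac{4U^2D^2}{(P+U)^2(P+D+U)}\le\sum_y\frac{4UD^2}{(P+U)^2}\le\chi,$$
where the last step uses $4UP\le(P+U)^2$. By concavity of the square root, and since $\Phi\ge\alpha$,
$$\Phi(P+D)-\Phi(P)\le\langle u,D\rangle+\chi/(2\alpha).$$

By (1), we also have $\Phi(P+D)^2\le\Phi(P)^2+3\Phi(P)\sqrt\chi+\chi$. So $\Phi(P+D)-\Phi(P)\le\frac32\sqrt\chi$. Since $|\langle u,D\rangle|\le\frac32\sqrt\chi$, the other bound follows. □

### 4.2 Proof of Lemma 3.1

For each fixed $x'$, the channel $x\mapsto f(x_Jx'_{\bar J})$ depends only on $J$. Passing from $f$ to $\tilde f$ halves differences, so
$$\mathbf E\|F(\mathbf 1)-F(-\mathbf 1)\|_1\ge\delta(J)\ge\epsilon.$$
Thus $\mathbf E\|F(b\mathbf 1)-U\|_1\ge\epsilon/2$. By the Cauchy–Schwarz inequality, $G(Q)\ge\frac12\|Q-U\|_1^2$ for every distribution $Q$. Hence
$$\mathbf E[\Phi(F(b\mathbf 1))-\Phi(U)]\ge\frac\epsilon{2\sqrt2}-\alpha\ge\alpha.$$

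Now set the signs of the cells to $b$, one at a time, in a uniformly random order. The average of $F$ over the unset signs moves from $U$ to $F(b\mathbf 1)$. When $\ell$ cells remain, they form a uniform set $R$ of size $\ell$. The next cell $i$ is uniform in $R$, and setting it moves the average from $P$ to $P+bD_i$. Summing Proposition 4.1 over the steps gives
$$\alpha\le\sum_{\ell=1}^{|\mathcal C|}\frac1\ell\,\mathbf E\Big[\sum_{i\in R}\Big(b\langle u,D_i\rangle+3\min\{\chi_i/\alpha,\sqrt{\chi_i}\}\Big)\ \Big|\ |R|=\ell\Big].$$
The algorithm chooses $\ell$ with probability proportional to $1/\ell$, so this proves (2).

Finally, let $\mu$ be a product distribution, and fix $b$, $R$ and $i\in R$. Exchanging $x$ and $x'$ on cell $i$ preserves their joint distribution. It leaves $U$, $P$ and $u$ unchanged, and it negates $D_i$. So $b\langle u,D_i\rangle$ has mean zero. □

## 5. DETECTING RELEVANT CELLS

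We now prove Lemma 3.2. A *subcube sample* is a pair $(z,Y)$, where $z$ is uniform in $\{\pm1\}^R$ and $Y\sim g(z)$. Conditioned on $z_i=\pm1$, the label $Y$ has distribution $P\pm D_i$.

### 5.1 Two tests

DETECT runs two tests and reports every cell found by either.

*The direct test.* Define $\gamma$ by $C(M,\gamma)=m$, and skip this test if $\gamma>1$. Draw $O(m\Lambda)$ subcube samples. For each $i$, divide the labels according to $z_i$, and take the majority of $O(\Lambda)$ runs of Proposition 2.4. With suitable constants, the probability of having too few samples or an incorrect answer for some $i$ is at most $e^{-\Lambda}/2$. This proves property 2.

*The screening test.* Build a list of at most $e^\Lambda$ functions $h:[M]\to\mathbb R$, as described in Sections 5.2 and 5.3. Then draw $m'=400\Lambda^2m$ fresh subcube samples $(z^j,Y^j)$. Report $i$ if some listed $h$ satisfies
$$\Big|\sum_jz^j_i\,h(Y^j)\Big|>\Lambda\sqrt{\sum_jh(Y^j)^2}.$$
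If $D_i=0$, the signs $z_i^j$ are uniform and independent of the labels. By Hoeffding's inequality, each $h$ then causes a report of $i$ with probability at most $2e^{-\Lambda^2/2}$. A union bound proves property 1.

Conversely, suppose a listed function $h\neq0$ satisfies
$$|\langle h,D_i\rangle|\ge\|h\|_P/\sqrt m.\tag{4}$$
The sum $\sum_jz_i^jh(Y^j)$ has mean at least $20\Lambda\sqrt{m'}\|h\|_P$ in absolute value, and variance at most $m'\|h\|_P^2$. With probability $0.99$, it is within $10\sqrt{m'}\|h\|_P$ of its mean. With probability $0.99$, also $\sum_jh(Y^j)^2\le100m'\|h\|_P^2$. So $i$ is reported with probability at least $0.98$.

It remains to build a list that gives property 3. Let $W$ be the set of $t$ cells in that property.

### 5.2 Large budgets

Suppose that $m\ge\Lambda^2M$. We estimate $h^*$ without bias.

Draw $m$ labels, each from $P$ or from $U$ according to a fair coin. Let $N_y$ count the occurrences of $y$, and let $N'_y$ count those that came from $U$. The list consists of the single function
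$$h(y)=1-4\,\frac{N'_y(N'_y-1)}{N_y(N_y-1)},$$
taken to be zero where $N_y<2$.

By a Chernoff bound, with probability at least $0.99$ we have $N_y\ge mP(y)/4\ge2$ for every $y$. Condition on such counts. The variables $N'_y$ are then independent binomials, with $N_y$ trials and success probability $U(y)/(P(y)+U(y))$. So $\mathbf E[h(y)]=h^*(y)$.

The value $h(y)$ is the average, over all pairs of occurrences of $y$, of a kernel with values in $\{-3,1\}$. The standard variance bound for such an average is $2/N_y$ times the variance of the kernel. This gives $\mathrm{Var}[h(y)]\le8/N_y$. Writing $\Phi=\Phi(P)$, we obtain for $i\in W$
$$\big|\mathbf E\langle h,D_i\rangle\big|\ge2\Phi\tau,\qquad\mathrm{Var}\langle h,D_i\rangle\le\frac{32\chi_i}m,\qquad\mathbf E\|h\|_P^2\le9\Phi^2+\frac{32M}m.$$

If $\chi_i>m\alpha^2\tau^2/320$, then (3) implies $\chi_i\ge4M/m$. In this case $C(M,\sqrt{\chi_i})\le m$, and the direct test applies.

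Otherwise, the variance is at most $\Phi^2\tau^2/10$. With probability at least $0.8$, we then have both $|\langle h,D_i\rangle|\ge\Phi\tau$ and
$$\|h\|_P^2\le90\Phi^2+320M/m\le m\Phi^2\tau^2.$$
The last inequality uses (3) and $\Phi\ge\alpha$. So (4) holds.

In both cases, $i$ is reported with probability at least $1/2$.

### 5.3 Small budgets

Suppose that $m<\Lambda^2M$. Now most labels may never be seen. We use instead the fluctuations caused by slightly biasing the cells in random directions.

**The list.** Draw $m$ labels from $P$. Let $a_y$ count the occurrences of $y$, and put $\omega(y)=1/(1+a_y)$.

For $\sigma\in\{\pm1\}^R$, let $Q_\sigma=\mathbf E[g(z)]$, where now the signs $z_i$ are independent with means $\sigma_i/\Lambda$. For each power of two $s\le m$, do the following $\Lambda m/s$ times: choose a uniform $\sigma$, draw $s$ labels from $Q_\sigma$, and add the function $h(y)=\omega(y)N_y$ to the list, where $N_y$ counts the occurrences of $y$ among these labels.

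This takes $m\Lambda^{O(1)}$ queries and produces at most $2\Lambda m$ functions.

**The weights.** By Chernoff bounds, with probability at least $0.99$, every $y$ has $a_y\le6mP(y)+2\Lambda$, and every $y$ with $mP(y)\ge16\Lambda$ has $a_y\ge mP(y)/2$. Since $MP(y)\ge1/2$, these imply
$$\frac1{\Lambda^3M}\le\omega(y)P(y)\le\frac{16\Lambda}m\qquad\text{for all }y.\tag{5}$$
Fix an $\omega$ that satisfies (5).

**The listed functions are bounded.** The hypercontractive inequality [18] states that $\|T_\eta\psi\|_q\le\|\psi\|_{1+\eta^2(q-1)}$ for $q\ge1$, where $T_\eta$ is the noise operator on the uniform cube. Apply it with $\eta=1/\Lambda$ and $q=\Lambda$ to $\psi(z)=g(z)(y)/P(y)$. This function has mean $1$ and values in $[0,2M]$. So $Q_\sigma(y)/P(y)$ has $\Lambda$-norm at most $(2M)^{1/\Lambda}\le e$.

By Markov's inequality, $Q_\sigma\le8P$ pointwise except with probability $Me^{-\Lambda}$. Given this, $N_y\le48mP(y)+2\Lambda$ for all $y$, except with probability $M4^{-\Lambda}$. By (5) and a union bound, with probability at least $0.99$ all listed functions are bounded by $\Lambda^2$.

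**Good cells are reported.** Define
$$\phi_i(\sigma)=\sum_y\omega(y)Q_\sigma(y)D_i(y),\qquad\theta=\frac{2\Lambda^2}{\sqrt m}.$$
Call $i$ *good* if $\Pr_\sigma[\,s|\phi_i(\sigma)|\ge\theta\,]\ge s/m$ for some power of two $s\le m$.

Given $\sigma$, the quantity $\langle h,D_i\rangle$ is a sum of $s$ independent terms of mean $\phi_i(\sigma)$. By (5), each term is at most $16\Lambda/m$ in absolute value. If $s|\phi_i(\sigma)|\ge\theta$, Chebyshev's inequality gives $|\langle h,D_i\rangle|\ge\Lambda^2/\sqrt m$ with probability at least $1/2$.

For a good cell, one of the $\Lambda m/s$ trials achieves this, except with probability $e^{-\Lambda/2}$. Together with the bound on $h$, this gives (4). So each good cell is reported with probability at least $0.9$.

**Half of $W$ is good.** Let $W'$ consist of the cells of $W$ that are not good, and put $t'=|W'|$. We may assume $t'>0$. We have $|\phi_i|\le16\Lambda/m\le\theta$. For $i\in W'$, dividing the values of $|\phi_i|$ into dyadic ranges gives
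$$\mathbf E|\phi_i|\le\frac\theta m+\sum_s\frac{2\theta}s\cdot\frac sm\le2\Lambda^3m^{-3/2}.$$
Let $Z=\sum_{j\in W'}\sigma_j$. Since $\Pr[|Z|>\Lambda\sqrt{t'}]\le2e^{-\Lambda^2/2}$, it follows that
$$\sum_{i\in W'}\mathbf E[\phi_iZ]\le3\Lambda^4(t'/m)^{3/2}.\tag{6}$$

On the other hand, let $V=\sum_{i\in W'}D_i$. Then $b\langle u,V\rangle\ge t'\tau$, so (1) gives $\chi_P(V)\ge(t'\tau)^2/3$. We also have $\mathbf E[\sigma_jQ_\sigma]=D_j/\Lambda$. By (5),
$$\sum_{i\in W'}\mathbf E[\phi_iZ]=\frac1\Lambda\sum_y\omega(y)V(y)^2\ge\frac{(t'\tau)^2}{3\Lambda^4M}.\tag{7}$$

Comparing (6) with (7) gives $t'\le81\Lambda^{16}M^2/(\tau^4m^3)$, which is at most $t/2$ by (3). The expected number of reports is therefore at least $t/4$. This completes the proof of Lemma 3.2. □

## 6. LOWER BOUNDS

### 6.1 Matching moments

Matching moments is a standard tool in support size estimation [19, 22]. Ron and Tsur [20] related that problem to counting relevant variables. To handle adaptive queries, we exchange the variables one at a time.

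Let $k$ be large, and put
$$d=\lceil2\log_2k\rceil,\qquad\Delta=\lfloor k/d\rfloor,\qquad N=k+\Delta.$$
Let $S+d$ be binomial with parameters $2d$ and $1/2$. Let $\nu_{\rm yes}$ be the law of $S^2$ given that $S$ is even, and let $\nu_{\rm no}$ be its law given that $S$ is odd.

The sum $\sum_j(-1)^j\binom{2d}jp(j)$ vanishes for every polynomial $p$ of degree less than $2d$. So the two laws have equal moments of all orders less than $d$. Both are supported on integers in $[0,d^2]$, and
$$\nu_{\rm no}(0)=0,\qquad\nu_{\rm yes}(0)=2\tbinom{2d}d4^{-d}\in[d^{-1/2},2d^{-1/2}].$$

We draw weights $w_1,\dots,w_N$ independently from one of these laws. In the yes case, with probability $1-o(1)$ as $k\to\infty$, the number of zero weights is between $N/(2\sqrt d)$ and $N/10$.

**PROPOSITION 6.1.** *Let $A$ be a real function on $[0,d^2]^N$. Suppose that, for each $i$ and each setting of the other weights, $w_i\mapsto A(w)$ extends to an entire function bounded by $3$ on the disc $|w_i|\le2d^2$. Then $|\mathbf E_{\rm yes}A-\mathbf E_{\rm no}A|\le12/k$.*

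PROOF. By Cauchy's estimate, the coefficient of $w_i^j$ is at most $3(2d^2)^{-j}$ in absolute value. Changing the law of $w_i$ therefore changes the expectation by at most $\sum_{j\ge d}3\cdot2^{-j}\le6/k^2$. Sum over the $N\le2k$ weights. □

### 6.2 Uniform inputs

The hard channel contains many closeness problems. We first analyze one of them.

A *box* holds a pair $(P^0,P^1)$ of distributions on $[M]$ and a *mark* $\xi\in\{0,1\}$. A query to the box is a pair of bits $(c,c')$, and is answered by a label from $P^{c\oplus\xi c'}$. Call the pair *far* if $\frac12\|P^0-P^1\|_1\ge4\epsilon$.

A *history* $v$ is a sequence of $|v|$ queries and their answers. Given a prior on pairs, let $p_\xi(v)$ be the probability of these answers to these queries when the mark is $\xi$.

By Theorem 2.3(2), for $\epsilon\le\epsilon_0$ there is a positive integer $L=\Omega(C(M,\epsilon))$ such that $8L$ samples from each distribution cannot distinguish equal pairs from far pairs. The next argument adapts the scoring-rule minimax method of Ben-David and Blais [3].

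**PROPOSITION 6.2.** *There is a prior $\Pi$ on far pairs such that the leaves of every decision tree of depth at most $L$ satisfy*
$$\sum_v\sqrt{p_0(v)p_1(v)}\;e^{|v|/L}\ge1.$$

PROOF. The claim is clear for the tree with no queries. A *bet* is any other tree of depth at most $L$, with a positive number $\lambda(v)$ at each leaf. Its *factor* is $\lambda(v)$ if $\xi=0$, and $1/\lambda(v)$ if $\xi=1$. Its *loss* on a pair is the expectation of the factor times $e^{|v|/L}$, for a uniform mark.

Suppose some finite mixture of bets has loss less than $1$ on every far pair. Given samples from an unknown pair, simulate this mixture repeatedly with fresh uniform marks. Stop after the first bet that brings the number of samples to at least $3L$. Let $Z$ be the product of the factors.

For a far pair, $Z\exp(\text{samples used}/L)$ is a supermartingale, so $\Pr[Z\ge1]\le e^{-3}$. For an equal pair, the marks are independent of the histories. Then $\log Z$ is symmetric, and $\Pr[Z\ge1]\ge1/2$. Two repetitions distinguish the cases with at most $8L$ samples, a contradiction.

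The losses are continuous functions on the compact set of far pairs. We have shown that their convex hull misses the open convex set of functions that are everywhere less than $1$. By Hahn–Banach separation, there is a probability measure $\Pi$ under which every bet has expected loss at least $1$. Taking the infimum over each $\lambda(v)$ gives the claim. □

Fix this prior. For complex $\theta$, let $p_\theta=(1-\theta)p_0+\theta p_1$.

**PROPOSITION 6.3.** *Let $|\theta|\le1/1000$ and $\kappa=1000|\theta|/L$. The leaves of every finite decision tree satisfy*
$$\sum_v|p_\theta(v)|\,e^{-\kappa|v|}\le1.$$

PROOF. Cut the tree at depth $L$. For the leaves of the cut tree, put $\zeta=(\sqrt{p_1}-\sqrt{p_0})^2$ and
$$t=\sum_vp_0\frac{|v|}L,\qquad B=\sum_v\sqrt{p_0p_1}\,\frac{|v|}L.$$
Proposition 6.2 and the bound $e^x-1\le2x$ on $[0,1]$ give $\sum\zeta=2-2\sum\sqrt{p_0p_1}\le4B$. Since $\sqrt{p_0p_1}\le3p_0+\zeta/8$, we have $B\le3t+B/2$. Hence $B\le6t$.

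Now replace each leaf at depth $L$ by two leaves at that depth, with probability pairs $(p_0,0)$ and $(0,p_1)$. By the triangle inequality, they contribute at least as much to the desired sum as the subtree that was cut off. The replacement preserves $t$ and increases $\sum\zeta$ by at most $2B$. So now $\sum\zeta\le36t$.

For complex $x$ we have $|1+x|\le1+\mathrm{Re}\,x+\min\{|x|^2/2,\,2|x|\}$. Use the first bound when $p_1\le4p_0$, and the second otherwise. This gives
$$|p_\theta|\le p_0+(\mathrm{Re}\,\theta)(p_1-p_0)+6|\theta|\zeta,$$
which also holds when $p_0=0$. Therefore $\sum|p_\theta|\le1+216|\theta|t$.

Next, $|p_1-p_0|\le p_0+2\zeta$, so $\sum|p_\theta|\,|v|/L\ge t-73|\theta|t\ge t/2$. Finally, $e^{-\kappa|v|}\le1-\kappa|v|/2$ for $|v|\le L$. The desired sum is thus at most $1+216|\theta|t-250|\theta|t\le1$. □

PROOF OF THE LOWER BOUND IN THEOREM 1.1. An input consists of an address $a$ and data bits $z\in\{0,1\}^N$, padded with unused bits to length $2k$. The number of addresses is a power of two between $100N$ and $200N$.

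Independently for each address, draw $(P_a^0,P_a^1)\sim\Pi$ and a set $S_a\subseteq[N]$ that contains each $i$ independently with probability $w_i/\Delta$. Define
$$f(a,z)=P_a^{\,c},\qquad\text{where }c=\bigoplus_{i\in S_a}z_i.$$

In the yes case, $f$ depends only on the $O(\log k)$ address bits and on the data bits of nonzero weight. So it is a $k$-junta with probability $1-o(1)$.

In the no case, a fixed set of $\Delta$ data bits meets $S_a$ with probability at least $1-1/e$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every such set meets at least half of the sets $S_a$. Any $k$-junta ignores $\Delta$ data bits. At half of the addresses, therefore, flipping an ignored bit exchanges $P_a^0$ and $P_a^1$. The junta has average error at least $2\epsilon$ at each of these addresses, so $f$ is $\epsilon$-far from being a $k$-junta.

Consider a tester with $q$ queries. Fix an index $i$, the tester's coins and uniform samples, and all the sets $S_a\setminus\{i\}$. The addresses are now independent boxes, each marked with probability $\theta=w_i/\Delta$. A transcript with history $v_a$ at address $a$ has probability $\prod_ap_\theta(v_a)$.

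Let $\theta$ be complex, with $|\theta|\le2d^2/\Delta\le1/1000$. Let $V(v)$ be the supremum of $\sum_{v'}|p_\theta(v')|e^{-\kappa|v'|}$ over finite trees that continue the history $v$, where $v'$ ranges over the leaves. Then:

- $V(\emptyset)=1$, by Proposition 6.3;
- $V(v)\ge|p_\theta(v)|e^{-\kappa|v|}$;
- for any next query, $V(v)$ is at least the sum of $V$ over the possible answers.

By induction on the tester's decision tree, the sum of $\prod_aV(v_a)$ over its leaves is at most $1$. (Drucker [12] treats interleaved instances in a similar way.) So the acceptance probability, as a polynomial in $\theta$, has absolute value at most $e^{\kappa q}$. The bound survives averaging over the choices that we fixed.

If $q\le L\Delta/(2000d^2)$, then $e^{\kappa q}\le3$, and Proposition 6.1 shows that the tester fails. Hence $q=\Omega(k\,C(M,\epsilon)/\log^3k)$. □

### 6.3 Correlated inputs

PROOF OF THE LOWER BOUND IN THEOREM 1.2. Given Theorem 1.1, it remains to prove a bound of $\Omega(k^2/(\epsilon^2\log^{10}k))$. We use two labels, and identify $f(z)$ with the probability of the first label. We work on $\{0,1\}^N$; any further coordinates are ignored by $f$ and constant under $\mu$.

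As in [17], the distribution is supported on random centers. Here the label distribution changes very slowly around each center. Put
$$d_w(z,c)=\sum_{i:\,z_i\ne c_i}w_i,\qquad\rho=\frac\Delta{4\log_2(N+1)},\qquad\lambda=\frac\rho{2\ln k}.$$
Draw $T$ independent uniform centers $c^j\in\{0,1\}^N$, with independent uniform signs $\sigma_j$. We take $T=2^{\lfloor N/2\rfloor}$ in the yes case and $T=2^{k+\lfloor\Delta/2\rfloor}$ in the no case. Let $\mu$ choose $c^j$ for a uniform $j$.

If exactly one index $j$ has $d_w(z,c^j)\le\rho$, let
$$f(z)=\tfrac12+4\epsilon\,\sigma_j\,e^{-d_w(z,c^j)/\lambda}.\tag{8}$$
Otherwise let $f(z)=1/2$.

If $N'$ weights are nonzero, a fixed point is within $d_w$-distance $\rho$ of a random center with probability at most $(N+1)^\rho2^{-N'}=2^{\Delta/4-N'}$. In the no case $N'=N$, and in the yes case we may assume $N'\ge0.9N$. In either case, for a fixed point $z$,
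$$\Pr[\,d_w(z,c^j)\le\rho\text{ for some }j\,]\le2^{-\Delta/4}.\tag{9}$$

*The instances are valid.* In the yes case, $f$ depends only on coordinates of nonzero weight, so it is a $k$-junta with probability $1-o(1)$.

In the no case, (9) shows that with probability $1-o(1)$, at least $0.9T$ centers have $f(c^j)=\frac12+4\epsilon\sigma_j$. There are at most $2^N2^{2^k}$ sign-valued $k$-juntas. By Hoeffding's inequality, with probability $1-o(1)$ each of them disagrees with $\sigma_j$ on at least $0.4T$ centers. Apply this to the sign of $g-\frac12$, for any $k$-junta channel $g$. The distance from $f$ to $g$ is at least $0.3\cdot4\epsilon\ge\epsilon$.

*An ideal experiment.* Consider a tester with $q\le\lambda^2/(1024\epsilon^2d^4)$ queries. Then $q\le k^2/\epsilon^2=2^{O(\sqrt k)}$. We may give the tester $q$ samples from $\mu$ at the start.

In the ideal experiment, the samples are $q$ independent uniform centers with hidden uniform signs. A query $z$ is always answered according to (8), where $c^j$ is the sampled center nearest to $z$ in *Hamming* distance, with ties broken by index.

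The real and ideal transcripts are at statistical distance $o(1)$, as we now check. With probability $1-o(1)$, the sampled indices are distinct, and the sampled centers are pairwise more than $N/3$ apart. By (9), deleting all unsampled centers changes the run with probability at most $q2^{-\Delta/4}=o(1)$.

After the deletion, suppose that $d_w(z,c^j)\le\rho$. Then $z$ is within Hamming distance $\rho+N/10<N/6$ of $c^j$. So $c^j$ is the only such center and is also the nearest, and the two experiments agree at $z$.

At every other $z$, the two label probabilities differ by at most $4\epsilon e^{-\rho/\lambda}=4\epsilon/k^2$, and both lie in $[\frac14,\frac34]$. The relative entropy between the transcripts is therefore $O(q\epsilon^2/k^4)=o(1)$.

*Complex weights.* In the ideal experiment, fix the centers, the signs, the tester's coins, and all weights except $w_i$. The two answers to any query have probabilities $\frac12\pm\psi$. Here $\psi$ equals $a$ or $ae^{-w_i/\lambda}$, for some real $a$ with $|a|\le4\epsilon$.

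For complex $w_i$ with $|w_i|\le2d^2\le\lambda/2$, we have $|\psi|\le8\epsilon\le\frac14$ and $|\mathrm{Im}\,\psi|\le16\epsilon d^2/\lambda$. Hence
$$|\tfrac12+\psi|+|\tfrac12-\psi|\le1+4(\mathrm{Im}\,\psi)^2\le1+\frac{1024\epsilon^2d^4}{\lambda^2}\le1+\frac1q.$$
By induction on the decision tree, the acceptance probability has absolute value at most $(1+1/q)^q\le3$.

By Proposition 6.1, the tester fails. Since $\lambda=\Theta(k/\log^3k)$, the bound follows. □

## APPENDIX

## A. ADDITIONAL PROOFS

### A.1 Proof of Proposition 2.4

Draw $m_0=\min\{M,\lceil(M/\gamma^2)^{2/3}\rceil\}$ labels from $P$, by choosing one of the two distributions at random for each draw. Let $a_y$ count the occurrences of $y$. Split label $y$ uniformly into $1+a_y$ new labels.

Both split distributions have squared $\ell_2$-norm at most $4\sum_yP(y)^2/(1+a_y)$. Since $\mathbf E[1/(1+a_y)]\le1/(m_0P(y))$, this is at most $80/m_0$ with probability $0.95$.

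Let $\chi=\chi_P(D)$. If $\chi=0$, the split distributions are equal. Otherwise, note that $\sum_y(1+a_y)D(y)^2/P(y)^2$ has expectation at most $(2M+m_0)\chi$. So it is at most $60M\chi$ with probability $0.95$. By the Cauchy–Schwarz inequality, the squared $\ell_2$-distance between the split distributions is then
$$4\sum_y\frac{D(y)^2}{1+a_y}\ge\frac{4\chi^2}{60M\chi}=\frac\chi{15M}.$$

Apply Theorem 2.3(1), with its success probability amplified to $0.9$. The total number of samples is $m_0+O(M/(\gamma^2\sqrt{m_0}))=O(C(M,\gamma))$. □

### A.2 Proof of Proposition 2.5

Let $I(S)$ be the expected total variation distance between $f(x)$ and $f(x_{\bar S}x'_S)$, for independent $x,x'\sim\mu$. Fixing $x'$ shows that $\delta(J)\le I(\bar J)$. Since $\mu$ is a product distribution, the triangle inequality gives $I(\bar J)\le2\delta(J)$ and $I(S\cup T)\le I(S)+I(T)$. Therefore
$$\delta(J\cap J')\le2\delta(J)+2\delta(J').\tag{10}$$
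Call $J$ *bad* if $\delta(J)<\epsilon/16$. It suffices to rule out bad unions of exactly $k$ parts.

Suppose first that some $W$ with $|W|\le2k$ has $\delta(W)<\epsilon/4$. With probability at least $0.98$, its elements fall into distinct parts. A bad union $J$ of $k$ parts would then have $|J\cap W|\le k$. By (10) it would also have $\delta(J\cap W)<\epsilon$, which is impossible.

Otherwise, (10) shows that any two bad sets share at least $t=2k+1$ elements. For such a family and any $p<1/(t+1)$, a set containing each coordinate independently with probability $p$ belongs to the family with probability at most $p^t$ [14]. A fixed union of $k$ parts is such a random set, with $p=1/(100k)$. So some union is bad with probability at most
$$\binom{100k^2}kp^{2k+1}\le(e/p)^kp^{2k+1}\le0.01.\qquad\square$$

### A.3 Dependence on the number of variables

**PROPOSITION A.1.** *Over a sufficiently large alphabet, distribution-free $\frac14$-testing of $1$-juntas on $n$ variables requires $\Omega(\log n)$ queries, even with deterministic boolean labels.*

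PROOF. Let the domain be $[A]^n$. Fix $n$ and the number $q$ of queries, and let $A\to\infty$. Choose a uniform coordinate $i^*$ and a uniform function $\phi:[A]\to\{0,1\}$. In the yes case, $\mu$ is uniform and $f(z)=\phi(z_{i^*})$.

In the no case, $\mu$ is uniform on $A^2$ independent uniform centers, each carrying an independent uniform bit. Say that $z$ *matches* a center if they agree at $i^*$ and on at least two other coordinates. If $z$ matches exactly one center, then $f(z)$ is the bit of that center. Otherwise $f(z)=\phi(z_{i^*})$.

A fixed point matches some center with probability at most $n^2/A$. So with probability $1-o(1)$, almost all centers are labeled by their own bits. There are at most $n2^A$ deterministic $1$-juntas, and a closest junta channel to a deterministic $f$ can be taken to be deterministic. By Hoeffding's inequality, $f$ is $\frac14$-far from being a $1$-junta with probability $1-o(1)$.

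Give the tester $q$ samples at the start. Up to an event of probability $o(1)$, they are independent and uniform in both cases, their values at $i^*$ are distinct, and no query matches an unsampled center. Couple the two cases so that the yes function assigns each sample its bit, and so that the two functions $\phi$ agree on all other symbols.

The answers then coincide until some query agrees with a sample at $i^*$ and on at most one other coordinate. Given the samples and its coins, the tester is a binary tree with fewer than $2^q$ queries, and this tree is independent of $i^*$. Each query can cause the exceptional event for at most $2q$ values of $i^*$. So the tester's advantage is at most $2q2^q/n+o(1)$, which forces $q=\Omega(\log n)$. □
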